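\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cS}{\mathcal S}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ReLU}{ReLU}

\title{Quadratically Convergent Inference for Input Convex Neural Networks\\ at Arbitrarily Degenerate Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference with a second-order cone input convex neural network (SOC-ICNN) minimizes a learned nonsmooth convex function. Liu, Hu and Peng proved that their dual-certified inference (DCI) converges quadratically when the minimizer is unique, is interior, avoids every kink of the network, and has a positive definite Hessian. We give a method that needs none of these conditions. For every SOC-ICNN objective and every feasible set described by finitely many SOC-ICNN inequalities, its iterates converge Q-quadratically to a minimizer whenever one exists. No constraint qualification, strict complementarity, growth condition or error bound is assumed. The Newton step uses two derivatives and polynomially many matrix factorizations. In particular, we obtain Q-quadratic primal--dual convergence for every second-order cone program that has a primal--dual solution with zero gap. We also show that DCI can converge sublinearly on this class.
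\end{abstract}

\section{Introduction}

An input convex neural network \cite{amos} makes a decision by minimizing its output. With the context and the trained weights fixed, inference is the problem
\begin{equation}\label{eq:problem}
\min_{x\in\cX}F(x),\qquad F=f+\Phi,
\end{equation}
where $f$ is the network, $\Phi$ is a smooth convex term, and $\cX\subseteq\R^d$ is closed and convex. For SOC-ICNNs \cite{socicnn}, Liu, Hu and Peng \cite{dci} read $\partial f$ off a forward pass and used it to build DCI. Their main theorem gives global convergence. It gives a quadratic rate when the problem is smooth, unconstrained and strongly convex near the minimizer.

Outside that case the difficulty goes beyond nonsmoothness. Consider
\begin{equation}\label{eq:toy}
\min\ \tfrac12x_1^2\quad\text{subject to}\quad x_2^2\le x_1 .
\end{equation}
The only minimizer is the origin. The feasible point $(a^2,a)$ is at distance at least $|a|$ from it, yet has objective gap $a^4/2$, so quadratic growth fails. Chaining such constraints gives growth of order $2^d$. Recent Newton methods for degenerate problems exclude these examples. Lee and Wright \cite{leewright} assume an error bound $\text{distance}=O(\text{residual}^q)$, with $q=1$ for a quadratic rate and $q>1/2$ for a superlinear one. Other methods assume tilt stability, second-order sufficiency, or primal and dual nondegeneracy \cite{nghia,ge,hang,mnt}. This leads to the question: \textit{does the white-box structure permit quadratic convergence for every choice of weights and constraints?}

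It does. In \eqref{eq:toy}, the objective forces $x_1=0$, and on that line the constraint forces $x_2=0$. Each deduction is a well-conditioned problem when taken alone. We show that the solution set is always described by a chain of such deductions, and that the chain can be recovered from a single nearby point. A point at distance $\delta$ determines each affine space in the chain to accuracy $O(\delta^2)$, and this order is not lost from one space to the next. We call the resulting method \emph{facially reduced inference} (FRI), because the exact chain is a form of classical facial reduction \cite{abrams,bw}.

The paper makes three contributions.

(1) We construct a step that squares the distance to the minimizers with a given kink structure, however degenerate they are (Theorem~\ref{thm:local}). It consists of linear solves and singular value decompositions.

(2) We add a restart rule that needs no problem constants and prove global convergence with a Q-quadratic rate (Theorem~\ref{thm:main}). This yields quadratically convergent dual certificates for polyhedral feasible sets and for second-order cone programs (Corollary~\ref{cor:cert}).

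(3) We show that a new step is needed: DCI can converge sublinearly on \eqref{eq:toy} (Proposition~\ref{prop:sep}).

\section{Problem Statement}

\paragraph{SOC-ICNN model.}
Following \cite{socicnn,dci}, an SOC-ICNN is a function
\[
f(x)=c^\top z_L(x)+v^\top x+b_0+\sum_h\frac{\alpha_h}{2}\|B_hx+e_h\|^2+\sum_g\lambda_g\|u_g(x)\| .
\]
Here $z_0=0$, $a_\ell=W_\ell x+U_\ell z_{\ell-1}+b_\ell$, $z_\ell=\ReLU(a_\ell)$, and each residual $u_g$ is affine. The signs $U_\ell\ge0$, $c\ge0$ and $\alpha_h,\lambda_g>0$ make $f$ convex. Modules of weight zero are deleted. Norms are Euclidean or spectral, $\Pi$ denotes Euclidean projection, and $t_+=\max\{t,0\}$.

\paragraph{Problem setting.}
For $j=0,\dots,m$ let $F_j=f_j+\Phi_j$, where $f_j$ is an SOC-ICNN and $\Phi_j:\R^d\to\R$ is convex and $C^1$. We study \eqref{eq:problem} with $F=F_0$ and
\[
\cX=\{x\in\cX_0:\ F_j(x)\le0,\ j=1,\dots,m\}.
\]
The inequalities can describe polyhedra, ellipsoids, second-order cones, learned constraints, and any finite intersection of these. The closed convex set $\cX_0$, usually $\R^d$, holds any further constraints that are inactive at the solutions. Write $\cS$ for the solution set and $F^\star$ for the optimal value.

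\paragraph{Patterns, flats and branches.}
For $\tau\ge0$, the \emph{$\tau$-pattern} at $x$ labels all ReLU units and norm modules of $f_0,\dots,f_m$. A unit has label $0$ if $|a_{\ell,i}(x)|\le\tau$, and otherwise the sign of $a_{\ell,i}(x)$. A norm module has label $0$ if $\|u_g(x)\|\le\tau$, and otherwise $+$.

To \emph{freeze} the networks, replace each unit labelled $+$ by the identity, replace every other unit by the zero map, and delete the norm modules labelled $0$. All frozen preactivations are affine. The \emph{flat} $E$ is the affine set, possibly empty, on which the frozen preactivations and residuals labelled $0$ vanish. The \emph{branch} $\varphi_j$ is the restriction to $E$ of the frozen $f_j$ plus $\Phi_j$; it is convex. Derivatives of branches are always taken within $E$, in orthonormal coordinates.

\begin{definition}[Ruled function]
A convex function $\varphi$ that is $C^2$ near $\bar x$ is \emph{ruled at $\bar x$} if it is affine on $\bar x+\ker\nabla^2\varphi(\bar x)$ near $\bar x$.
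\end{definition}

\begin{assumption}\label{ass}
The set $\cS$ is nonempty. For every $\bar x\in\cS$, we have $\bar x\in\operatorname{int}\cX_0$, each $\Phi_j$ has a Lipschitz Hessian near $\bar x$, and the branches of the $0$-pattern at $\bar x$ are ruled at $\bar x$.
\end{assumption}

\section{Exact Geometry of the Solution Set}\label{sec:geometry}

We first show that Assumption~\ref{ass} places no condition on the network weights. We then describe the solution set near a minimizer. Proofs are in Appendix~\ref{app:geometry}.

\subsection{Smooth geometry on a flat}

\begin{lemma}[Exactness of branches]\label{lem:freeze}
Fix a pattern with flat $E$, and let $\bar x\in E$. Suppose that every unit with a nonzero label has a preactivation of that sign at $\bar x$, and that $u_g(\bar x)\ne0$ for every norm module labelled $+$. Then at every point of $E$ near $\bar x$, the $0$-pattern is the given pattern and $F_j=\varphi_j$ for all $j$. The hypotheses hold for the $0$-pattern at $\bar x$.
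\end{lemma}

\begin{proposition}[Network branches are ruled]\label{prop:ruled}
Let $\Phi_j$ be $C^2$ near $\bar x$. For any weights of $f_j$, the branch $\varphi_j$ of the $0$-pattern at $\bar x$ is ruled at $\bar x$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\Phi_j$ is a finite sum of convex quadratics and of functions with positive definite Hessian composed with affine maps;
\item[(b)] $F_j$ is strongly convex near $\bar x$.
\end{enumerate}
\end{proposition}

If $\cX_0=\R^d$ and the $\Phi_j$ are convex quadratics, possibly zero, Assumption~\ref{ass} therefore says only that a minimizer exists. The hypotheses of the local theorem in \cite{dci} fall under case (b), with $m=0$ and $\cX_0=\cX$.

\subsection{The reduction chain}

Fix $\bar x\in\cS$. Let $\bar E$ and $\varphi_j$ be the flat and branches of its $0$-pattern, and put $\bar\cS=\cS\cap\bar E$. For an index set $\cI$, let $D_\cI(z)$ be the matrix with columns $\nabla\varphi_j(z)$, $j\in\cI$. For an orthogonal projector $P$, put
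\begin{equation}\label{eq:Z}
Z_\cI(P,z)=\begin{bmatrix}I-P\\ D_\cI(z)^\top\\ \sum_{j\in\cI}\nabla^2\varphi_j(z)\end{bmatrix}.
\end{equation}
Start from $\cL_0=\bar E-\bar x$ and $\cJ_0=\{0\}\cup\{j\ge1:F_j(\bar x)=0\}$. Given $\cL_i$ and $\cJ_i$, let $\bar P_i$ be the orthogonal projector onto $\cL_i$, put $V_i=\bar x+\cL_i$, and define the polyhedral cone
\[
\Lambda_i=\{\mu\in\R_+^{\cJ_i}:\ \bar P_iD_{\cJ_i}(\bar x)\mu=0\}.
\]
Let $\cI_i$ be the union of the supports of its elements. If $\cI_i=\varnothing$, stop and set $r=i$. Otherwise put
\[
\cL_{i+1}=\ker Z_{\cI_i}(\bar P_i,\bar x)\subseteq\cL_i,\qquad \cJ_{i+1}=\cJ_i\setminus\cI_i .
\]
The chain has length $r\le|\cJ_0|$.

\begin{proposition}[Reduction chain]\label{prop:chain}
Under Assumption~\ref{ass} the following hold.
\begin{enumerate}
\item[(a)] $\bar\cS\subseteq V_i$ for all $i\le r$.
\item[(b)] For $i<r$, $j\in\cI_i$ and $z\in V_{i+1}$ near $\bar x$,
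\[
\varphi_j(z)=\varphi_j(\bar x),\qquad\nabla\varphi_j(z)=\nabla\varphi_j(\bar x),\qquad\ker Z_{\cI_i}(\bar P_i,z)=\cL_{i+1}.
\]
\item[(c)] $0\notin\cJ_r$, and there is $C$ such that, for all $z\in\bar E$ near $\bar x$,
\[
\dist(z,\bar\cS)\le C\Big(\dist(z,V_r)+\sum_{j\in\cJ_r}\varphi_j(z)_+\Big).
\]
\end{enumerate}
\end{proposition}

By (c), a Lipschitz error bound is restored once $V_r$ is known. By (b), the space $\cL_{i+1}$ can be read off at any nearby point of $V_{i+1}$, so $\bar x$ itself need not be known.

\section{Facially Reduced Inference}

FRI follows the chain numerically. Each round finds $\cI_i$, moves towards $V_{i+1}$, and updates the projector. Throughout, $0<\tau\le1/4$. Proofs are in Appendix~\ref{app:fri}.

\subsection{Balanced multipliers and common descent}

The cone $\Lambda_i$ can collapse under an arbitrarily small perturbation of $\bar x$. We detect its support by diagonal matrix scaling \cite{kk}. Given a projector $P$, a point $z$ and an index set $\cJ$ of size $n$, put
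\[
Y=PD_\cJ(z),\qquad Q=I+\tau^{-2}Y^\top Y .
\]
A positive vector $\mu\in\R^{\cJ}$ is \emph{balanced} if $\frac12\le\mu_j(Q\mu)_j\le1$ for all $j\in\cJ$.

\begin{lemma}[Balanced multipliers]\label{lem:balance}
A balanced vector can be computed with at most $1+6n\log\|Q\|$ linear solves of order $n$. Every balanced vector satisfies
\begin{equation}\label{eq:bal}
\|\mu\|\le\sqrt n,\qquad\|Y\mu\|\le\tau\sqrt n .
\end{equation}
If all $\mu_j\le\frac12$, then $p=Y\mu/\tau$ satisfies $Pp=p$ and $\nabla\varphi_j(z)^\top p\ge\tau/(4\mu_j)$ for all $j\in\cJ$.
\end{lemma}

Thus either some entry of $\mu$ is large, or $-p$ is a descent direction for all the remaining branches.

\subsection{The reduced Newton step}

For a matrix $\Gamma$, obtain $\Gamma_\tau$ by setting all singular values at most $\tau$ to zero. Let $\Gamma_\tau^\dagger$ be its pseudoinverse and $\cN_\tau(\Gamma)$ the orthogonal projector onto its kernel. With $\cI'=\cI\setminus\{0\}$ and $w\in\R^\cI$, define
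\[
K_\cI(P,z,w)=\begin{bmatrix}I-P&0\\ P\sum_{j\in\cI}w_j\nabla^2\varphi_j(z)&PD_\cI(z)\\ D_{\cI'}(z)^\top&0\end{bmatrix},
\qquad
\Theta_\cI(P,z,w)=\begin{bmatrix}0\\ PD_\cI(z)w\\ (\varphi_j(z))_{j\in\cI'}\end{bmatrix}.
\]
The last block omits the objective, so $F^\star$ is never used.

\begin{algorithm}[ht]
\caption{The step $T_\tau(x)$}\label{alg}
\begin{algorithmic}[1]
\STATE Form the flat $E$ and the branches $\varphi_j$ of the $\tau$-pattern at $x$.
\STATE Set $z\leftarrow\Pi_E(x)$, $P\leftarrow I$, and $\cJ\leftarrow\{0\}\cup\{j\ge1:F_j(x)\ge-\tau\}$.
\WHILE{$\cJ\ne\varnothing$}
\STATE Compute a balanced $\mu$ for $(P,z,\cJ)$, and set $\cI\leftarrow\{j\in\cJ:\mu_j>\sqrt\tau\}$.
\IF{$\cI=\varnothing$}
\STATE Set $p\leftarrow PD_\cJ(z)\mu/\tau$.
\STATE \textbf{return} $z-tp$, for the least $t\ge0$ with $\varphi_j(z)\le t\nabla\varphi_j(z)^\top p$ for all $j\in\cJ\setminus\{0\}$.
\ENDIF
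\STATE Set $w\leftarrow\cN_\tau\big(PD_\cI(z)\big)\mu_\cI$.
\STATE Set $(\Delta z,\Delta w)\leftarrow-K_\cI(P,z,w)_\tau^\dagger\,\Theta_\cI(P,z,w)$ and $z\leftarrow z+\Delta z$.
\STATE Set $P\leftarrow\cN_\tau\big(Z_\cI(P,z)\big)$, using the new $z$, and $\cJ\leftarrow\cJ\setminus\cI$.
\ENDWHILE
\STATE \textbf{return} $z$.
\end{algorithmic}
\end{algorithm}

The step is undefined if $E$ is empty or a required derivative does not exist. Otherwise $T_\tau(x)\in E$. If $\cJ$ initially has $n$ elements, there are at most $n$ rounds. Each uses one balancing computation and at most three singular value decompositions of order $O(d+n)$.

\begin{theorem}[One step squares the distance]\label{thm:local}
Let Assumption~\ref{ass} hold and let $\bar x\in\cS$. There are $\kappa\in(0,\frac14]$ and $C\ge1$ such that, whenever $0<\tau\le\kappa$ and $\|x-\bar x\|\le\kappa\tau$, the step $T_\tau(x)$ is defined and
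\begin{equation}\label{eq:local}
\|T_\tau(x)-x\|\le C\dist(x,\bar\cS),\qquad\dist(T_\tau(x),\bar\cS)\le C\dist(x,\bar\cS)^2 .
\end{equation}
The constants do not depend on $\tau$ or on the choice of balanced vectors.
\end{theorem}

\subsection{Restarts and safeguard}

A \emph{base method} produces a bounded sequence $y_k$ whose accumulation points lie in $\cS$, and numbers $\overline F_k\ge F^\star$ with $\overline F_k\to F^\star$. For feasible $y_k$ take $\overline F_k=F(y_k)$. DCI is a base method under the global hypotheses of \cite{dci}. So is the projected subgradient iteration
\[
y_{k+1}=\Pi_\cX\Big(y_k-\frac{g_k}{(k+1)\max\{1,\|g_k\|\}}\Big),\qquad g_k\in\partial F(y_k),\quad y_0\in\cX,
\]
which converges to a minimizer whenever one exists \cite{ais}. With this choice, neither compact level sets nor proximal solves for $F$ are needed.

A \emph{run} with threshold $\tau$ iterates $\zeta_{i+1}=T_\tau(\zeta_i)$. Put $s_i=\|\zeta_{i+1}-\zeta_i\|$. The run continues while the step is defined and
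\begin{gather}
s_0\le\tau/3,\qquad s_i\le s_{i-1}^2/\tau\quad(i\ge1),\label{eq:test1}\\
\zeta_{i+1}\in\cX_0,\qquad F(\zeta_{i+1})\le\overline F_k+s_i/\tau,\qquad F_j(\zeta_{i+1})\le s_i/\tau\quad(j\ge1),\label{eq:test2}
\end{gather}
where $k$ is the overall iteration counter.

FRI proceeds in stages $\nu=1,2,\dots$. The \emph{anchor} of a stage is the current base iterate when the stage begins. Stage $\nu$ starts runs from its anchor with $\tau=4^{-1},\dots,4^{-\nu}$, one after another. Set $x_0=y_0$. Iteration $k$ takes one base step and one step of the current run. If the tests pass, $x_{k+1}$ is the new point. Otherwise $x_{k+1}$ is the starting point of the next run. The base sequence is never altered, so it keeps its own guarantees.

\subsection{Convergence}

\begin{theorem}[Global and quadratic convergence]\label{thm:main}
Under Assumption~\ref{ass} and with any base method, FRI restarts finitely many times and $x_k$ converges to a point $x^\star\in\cS$. If the last run has threshold $\tau$ and starts at index $k_0$, then for all $k\ge k_0$,
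\[
\|x_{k+1}-x^\star\|\le\frac6\tau\|x_k-x^\star\|^2,\qquad\|x_k-x^\star\|\le3^{-2^{k-k_0}} .
\]
The same holds with $\Pi_\cX\circ T_\tau$ in place of $T_\tau$, and then $x_k\in\cX$ for $k>k_0$.
\end{theorem}

The tests force any endless run to converge quadratically to a minimizer. Theorem~\ref{thm:local} shows that some run is endless. Lagrange multipliers need not exist. In the next two settings they do, and the certificate converges at the same speed.

\begin{corollary}[Dual certificates]\label{cor:cert}
Consider FRI with the unprojected step $T_\tau$.
\begin{enumerate}
\item[(a)] Let Assumption~\ref{ass} hold, and let the constraints be linear inequalities written as $F_j(x)=\ReLU(c_j^\top x-h_j)\le0$. Then for large $k$ we have $x_k\in\cX$, and the certificate of \cite{dci} satisfies
\[
\dist\big(0,\partial F(x_k)+N_\cX(x_k)\big)=O(\|x_k-x^\star\|).
\]
\item[(b)] Let $\mathcal K$ be a product of second-order cones and half-lines. Suppose that the program $\min\{c^\top u:Au+b\in\mathcal K\}$ has a nonempty primal--dual solution set
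\[
\Omega=\{(u,s,\xi):\ Au+b=s,\ A^\top\xi=c,\ c^\top u+b^\top\xi=0,\ s,\xi\in\mathcal K\}.
\]
Apply FRI to the zero objective over $\Omega$, with alternating projections as the base method. From any starting point, its iterates converge Q-quadratically to a point of $\Omega$.
\end{enumerate}
\end{corollary}

In (b), the base method also uses only linear algebra and closed-form cone projections. By the conic lifting of \cite{socicnn,dci}, inference with $\cX_0=\R^d$ and quadratic $\Phi_j$ is a program of this form.

\section{Separation from DCI}

DCI uses metrics $0\prec\underline mI\preceq M_k\preceq\overline mI$ and a parameter $\gamma>0$. Let $g_k$ be the element of $\partial F(x_k)+N_\cX(x_k)$ of least $M_k^{-1}$-norm. With Euclidean projection as retraction, the next iterate is either $\Pi_\cX(x_k-tM_k^{-1}g_k)$, for some $t\in(0,1]$ that decreases $F$, or the minimizer over $\cX$ of $F(z)+\|z-x_k\|_{M_k}^2/(2\gamma)$.

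For $d\ge2$ and $0<a<1$, consider
\[
F(x)=\tfrac12x_1^2,\qquad\cX=\{x:x_{j+1}^2\le x_j,\ 1\le j<d\},\qquad x(a)=(a^{2^{d-1}},\dots,a^2,a).
\]
Such chains are standard in the study of error bounds \cite{wangpang,sturm}. This problem is strictly feasible, has compact level sets, and has the unique minimizer $0$. Since $\|\nabla F(x(a))\|=a^{2^{d-1}}$, the error bound of \cite{leewright} fails for every exponent $q>2^{1-d}$.

\begin{proposition}[DCI can be sublinear]\label{prop:sep}
Let $\omega=\max\{1,2\gamma\}/\underline m$. Started at $x(a)$, DCI needs at least $a^{1-2^{d-1}}/(2\omega)$ iterations to reach $\|x_k\|\le a/2$, for any admissible metrics. If $d=2$, $M_k=I$ and $2a\omega<1$, then $\|x_{k+1}\|/\|x_k\|\to1$. In contrast, for each sufficiently small fixed $\tau$, we have $\|T_\tau(x(a))\|=O(a^2)$ as $a\to0$.
\end{proposition}

\section{Conclusion and Discussion}

Quadratic convergence of SOC-ICNN inference does not depend on the regularity of the minimizer. The guarantee is asymptotic and assumes exact arithmetic. The constants $\kappa$ and $C$ depend on the instance, and we give no bound on $k_0$. Unlike DCI, FRI need not decrease the objective at every iteration. General smooth terms must satisfy Assumption~\ref{ass}, which excludes $\Phi(x)=x^4$ at the origin unless it is first rewritten with quadratic constraints. We report no numerical experiments. The proof does not cover semidefinite constraints, for which the cones $\Lambda_i$ are no longer polyhedral.

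\appendix

\section{Related Work}

\paragraph{Fast convergence under degeneracy.}
Proximal Newton methods converge quadratically to nonisolated solutions under a Lipschitz error bound \cite{yzs,leewright}, and they solve a composite subproblem at each step. Recent methods with cheaper steps treat polyhedral regularizers at tilt-stable minimizers \cite{nghia}, degenerate polyhedral projection \cite{dfl}, and minimax problems with a positive definite Lagrangian Hessian \cite{ge}. Stabilized SQP needs no constraint qualification but uses second-order sufficiency or noncritical multipliers \cite{hang}.

Quadratic convergence without strict complementarity is known for sums of norms \cite{zts}. For second-order cone programs, the closest result to Corollary~\ref{cor:cert}(b) is that of Mohammad-Nezhad and Terlaky \cite{mnt}, who drop strict complementarity but keep primal and dual nondegeneracy. The method of \cite{luo} also assumes nondegeneracy. The work \cite{mnst} develops superlinear interior-point methods without strict complementarity through the ramification of weighted central paths. It concerns semidefinite programs, a larger class than ours. Our step uses no central path or strictly feasible point. We know of no earlier Q-quadratic guarantee for the iterates that covers all solvable second-order cone programs.

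\paragraph{Origins of the ingredients.}
The network model and its subdifferential are from \cite{socicnn,dci}. Newton steps on the flat of vanishing norms go back to Calamai and Conn and to Overton \cite{overton}. Identification by thresholds appears in \cite{ffk}, and multipliers of maximal support are used in \cite{wright03}. Switching between a global method and a monitored local phase appears in \cite{wright05}.

The exact chain of Section~\ref{sec:geometry} adapts the reduction procedures of \cite{abrams,bw}, which also underlie the H\"older error bounds of \cite{wangpang,sturm}. Numerical rank decisions in Newton methods appear in \cite{is,zeng}, and Lemma~\ref{lem:svd} below is standard perturbation theory. Deflation \cite{lvz} restores quadratic convergence at isolated singular zeros, but may double the size of the system at each level. Here convexity keeps every level of size $O(d+n)$. What is new is the recovery of the whole chain, to second order, from one approximate minimizer.

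\section{Proofs for the Geometry of the Solution Set}\label{app:geometry}

\subsection{Flats and ruled branches}

\begin{proof}[Proof of Lemma~\ref{lem:freeze}]
We show by induction on the layer that the true and frozen preactivations agree on $E$ near $\bar x$. They agree in the first layer. Suppose they agree in layer $\ell$. A unit labelled $0$ then has true preactivation zero there, and the other units keep their signs by continuity. So the outputs of layer $\ell$ agree, and hence so do the preactivations of layer $\ell+1$.

The residuals labelled $0$ vanish on $E$, and the others stay nonzero near $\bar x$. This proves the claims about the pattern and about $F_j$. For the $0$-pattern at $\bar x$, the same induction at the single point $\bar x$ shows that $\bar x\in E$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ruled}]
Convex quadratics and functions with positive definite Hessian are ruled. The Euclidean norm is ruled at $u\ne0$, because its Hessian has kernel $\R u$ and it is linear on the ray through $u$. For positive semidefinite $H,H'$ we have
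\[
\ker(H+H')=\ker H\cap\ker H',\qquad\ker(A^\top HA)=\{v:Av\in\ker H\}.
\]
Hence ruled functions are closed under sums, positive multiples and composition with affine maps, including restriction to a flat. This proves (a). In case (b), Lemma~\ref{lem:freeze} gives $\nabla^2\varphi_j(\bar x)\succ0$.
\end{proof}

\subsection{The reduction chain}

\begin{proof}[Proof of Proposition~\ref{prop:chain}]
Put $\psi_j=\varphi_j-\varphi_j(\bar x)$ for $j\in\cJ_0$. Thus $\psi_0=\varphi_0-F^\star$, and $\psi_j=\varphi_j$ for $j\ge1$. By Lemma~\ref{lem:freeze} and $\bar x\in\operatorname{int}\cX_0$, near $\bar x$ we have
\begin{equation}\label{eq:Sloc}
\bar\cS=\{z\in\bar E:\ \psi_j(z)\le0,\ j\in\cJ_0\}.
\end{equation}

(a) Suppose $\bar\cS\subseteq V_i$ with $i<r$. Since $\Lambda_i$ is a convex cone, some $\bar\mu\in\Lambda_i$ has support $\cI_i$. The convex function $\sum_j\bar\mu_j\psi_j$ vanishes at $\bar x$, and its gradient there is orthogonal to $\cL_i$. It is therefore nonnegative on $V_i$.

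Let $z\in\bar\cS$ be near $\bar x$. Each $\psi_j$ is nonpositive on $[\bar x,z]$, so $\psi_j$ vanishes on this segment for $j\in\cI_i$. Differentiating once and twice along it, and using $\nabla^2\psi_j\succeq0$, gives
\[
\nabla\psi_j(\bar x)^\top(z-\bar x)=0,\qquad\nabla^2\psi_j(\bar x)(z-\bar x)=0 .
\]
Thus $z\in V_{i+1}$. Since $\bar\cS$ is convex and contains $\bar x$, all of $\bar\cS$ lies in $V_{i+1}$.

(b) For $j\in\cI_i$, the space $\cL_{i+1}$ lies in $\ker\nabla^2\psi_j(\bar x)$ and is orthogonal to $\nabla\psi_j(\bar x)$. As $\psi_j$ is ruled, it vanishes on $V_{i+1}$ near $\bar x$. At such a point $z$ and for $v\in\cL_{i+1}$, we get $v^\top\nabla^2\psi_j(z)v=0$, and hence $\nabla^2\psi_j(z)v=0$. Integrating along $[\bar x,z]$ gives $\nabla\psi_j(z)=\nabla\psi_j(\bar x)$. It follows that $\cL_{i+1}\subseteq\ker Z_{\cI_i}(\bar P_i,z)$. Equality holds at $\bar x$, and near $\bar x$ by lower semicontinuity of rank.

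(c) Since $\Lambda_r=\{0\}$, Gordan's alternative gives $\bar v\in\cL_r$ with $\nabla\psi_j(\bar x)^\top\bar v\le-2$ for all $j\in\cJ_r$. So for $z'\in V_r$ near $\bar x$ and small $t\ge0$,
\[
\psi_j(z'+t\bar v)\le\psi_j(z')-t\quad(j\in\cJ_r),\qquad\psi_j(z'+t\bar v)=0\quad(j\in\cJ_0\setminus\cJ_r),
\]
where the equalities come from (b). If $0\in\cJ_r$, then $\bar x+t\bar v$ would be feasible with value below $F^\star$ for small $t>0$. Hence $0\notin\cJ_r$.

Given $z\in\bar E$ near $\bar x$, take $z'=\Pi_{V_r}(z)$ and $t=\sum_{j\in\cJ_r}\varphi_j(z')_+$. Then $z'+t\bar v\in\bar\cS$ by \eqref{eq:Sloc}. The bound follows because the $\varphi_j$ are locally Lipschitz.
\end{proof}

\section{Proofs for Facially Reduced Inference}\label{app:fri}

\subsection{Balancing and truncation}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
The function $q(\mu)=\frac12\mu^\top Q\mu-\sum_j\log\mu_j$ is self-concordant, and $q\ge n/2$ because $Q\succeq I$. At $\mu=\|Q\|^{-1/2}\mathbf1$ we have $q\le\frac n2(1+\log\|Q\|)$. For a self-concordant function with Newton decrement $\lambda$, the Newton step damped by $1/(1+\lambda)$ stays in the domain and decreases the function by at least $\lambda-\log(1+\lambda)$ \cite[Section~4.1]{nesterov}. This exceeds $1/12$ when $\lambda>\frac12$. So $\lambda\le\frac12$ after at most $6n\log\|Q\|$ damped steps.

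At that point let $\Delta=\operatorname{diag}(\mu)$ and write the full Newton step as $\Delta h$. Then $(I+\Delta Q\Delta)h=\mathbf1-\Delta Q\mu$ and $\|h\|\le\lambda\le\frac12$. The positive vector $\mu^+=\Delta(\mathbf1+h)$ satisfies $\Delta Q\mu^+=\mathbf1-h$. Hence $\mu_j^+(Q\mu^+)_j=1-h_j^2\in[\frac34,1]$, and $\mu^+$ is balanced.

For any balanced $\mu$, summing over $j$ gives $\|\mu\|^2+\tau^{-2}\|Y\mu\|^2\le n$, which proves \eqref{eq:bal}. Finally, $P$ is an orthogonal projector, so $Pp=p$ and, for $\mu_j\le\frac12$,
\[
\nabla\varphi_j(z)^\top p=\frac{(Y^\top Y\mu)_j}{\tau}=\tau\big((Q\mu)_j-\mu_j\big)\ge\tau\Big(\frac1{2\mu_j}-\mu_j\Big)\ge\frac\tau{4\mu_j}.\qedhere
\]
\end{proof}

\begin{lemma}[Truncation]\label{lem:svd}
Suppose that all positive singular values of $\bar\Gamma$ are at least $\sigma$, and that $\|\Gamma-\bar\Gamma\|\le\epsilon\le\tau\le\sigma/3$. Let $\bar N$ be the orthogonal projector onto $\ker\bar\Gamma$. Then for all vectors $u,b$,
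\[
\|\cN_\tau(\Gamma)-\bar N\|\le\frac{6\epsilon}\sigma,\qquad
\|\Gamma_\tau^\dagger b-(I-\bar N)u\|\le\frac{2\|\Gamma u-b\|+8\epsilon\|u\|}\sigma .
\]
\end{lemma}

\begin{proof}
By Weyl's inequality, every singular value of $\Gamma$ is at most $\epsilon$ or at least $2\sigma/3>\tau$. Hence $\|\Gamma_\tau-\Gamma\|\le\epsilon$, $\|\Gamma_\tau-\bar\Gamma\|\le2\epsilon$ and $\|\Gamma_\tau^\dagger\|\le2/\sigma$. With $N=\cN_\tau(\Gamma)$,
\[
(I-\bar N)N=\bar\Gamma^\dagger(\bar\Gamma-\Gamma_\tau)N,\qquad(I-N)\bar N=\Gamma_\tau^\dagger(\Gamma_\tau-\bar\Gamma)\bar N .
\]
These matrices have norms at most $2\epsilon/\sigma$ and $4\epsilon/\sigma$. The first claim follows from $N-\bar N=(I-\bar N)N-\bar N(I-N)$. The second follows from
\[
\Gamma_\tau^\dagger b-(I-\bar N)u=\Gamma_\tau^\dagger(b-\Gamma_\tau u)+(\bar N-N)u.\qedhere
\]
\end{proof}

\subsection{Local quadratic estimate}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
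Let $\hat x=\Pi_{\bar\cS}(x)$ and $\delta=\|x-\hat x\|$, so that $\delta\le\|x-\bar x\|\le\kappa\tau$. Constants in $O(\cdot)$ depend only on the problem and on $\bar x$. We decrease $\kappa$ finitely many times. In particular, each quantity of order $O(\|x-\bar x\|)$ below may be assumed to be at most $\tau$. Near $\bar x$ the branches have Lipschitz Hessians, since the retained norm residuals do not vanish.

We use the following fact repeatedly. A continuous family of matrices of constant rank over a compact set has positive singular values bounded below by some $\sigma>0$. For each such family we take $\kappa\le\sigma/3$, so that Lemma~\ref{lem:svd} applies.

\paragraph{Initialization.}
Preactivations, residual norms and constraint values are locally Lipschitz. For small $\kappa$, those that vanish at $\bar x$ have absolute value at most $\tau$ at $x$. The others keep their signs and exceed $\kappa\ge\tau$ in absolute value. So the $\tau$-pattern at $x$ is the $0$-pattern at $\bar x$, and initially $\cJ=\cJ_0$.

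We prove by induction that at the start of round $i\le r$,
\begin{equation}\label{eq:inv}
\cJ=\cJ_i,\qquad z=\Pi_{V_i}(x)+O(\delta^2),\qquad P=\bar P_i+O(\delta^2).
\end{equation}
This holds exactly for $i=0$. Since $\hat x\in V_i$ by Proposition~\ref{prop:chain}(a), it implies
\begin{equation}\label{eq:inv2}
z-\hat x=O(\delta),\qquad(I-P)(z-\hat x)=O(\delta^2).
\end{equation}

\paragraph{Identification of the support.}
Suppose $n=|\cJ_i|\ge1$, and put $\bar Y=\bar P_iD_{\cJ_i}(\bar x)$. Then $\|Y-\bar Y\|=O(\|x-\bar x\|)\le\tau$, and \eqref{eq:bal} gives $\|\bar Y\mu\|\le2\tau\sqrt n$. Hoffman's bound \cite{hoffman} states that $\dist(\mu',\Lambda_i)=O(\|\bar Y\mu'\|)$ uniformly over $\mu'\ge0$. Hence
\begin{equation}\label{eq:off}
\dist(\mu,\Lambda_i)=O(\tau),\qquad\mu_j=O(\tau)\quad(j\in\cJ_i\setminus\cI_i).
\end{equation}
Fix $\bar\mu\in\Lambda_i$ with support $\cI_i$. Then $\|Y\bar\mu\|\le\tau\|\bar\mu\|$, so balancedness and \eqref{eq:bal} give
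\[
\sum_{j\in\cI_i}\frac{\bar\mu_j}{2\mu_j}\le\bar\mu^\top Q\mu=\bar\mu^\top\mu+\tau^{-2}(Y\bar\mu)^\top Y\mu\le2\sqrt n\,\|\bar\mu\| .
\]
Thus $\mu_j\ge2\theta$ on $\cI_i$, for a constant $\theta>0$ independent of $x$ and $\tau$. For small $\kappa$, the threshold $\sqrt\tau$ separates the two groups, and the algorithm finds $\cI=\cI_i$.

\paragraph{Correction of the multiplier.}
Let $i<r$. Put $\bar D=D_\cI(\bar x)$, $W=\ker(\bar P_i\bar D)$ and $w^*=\Pi_W(\mu_\cI)$. Every element of $\Lambda_i$, restricted to $\cI$, lies in $W$. So $w^*-\mu_\cI=O(\tau)$ by \eqref{eq:off}. For small $\kappa$, the vector $w^*$ therefore lies in the fixed compact set
\[
W_\theta=\{w'\in W:\ \|w'\|\le\sqrt n,\ w'_j\ge\theta\text{ for all }j\in\cI\}.
\]
Since $\hat x\in V_{i+1}$, Proposition~\ref{prop:chain}(b) gives $D_\cI(\hat x)=\bar D$. Hence $PD_\cI(z)=\bar P_i\bar D+O(\delta)$, and Lemma~\ref{lem:svd} yields
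\begin{equation}\label{eq:w}
w-w^*=O(\delta).
\end{equation}

\paragraph{Kernel of the Newton matrix.}
We claim that for $z'\in V_{i+1}$ in a small closed ball about $\bar x$, and for $w'\in W_\theta$,
\begin{equation}\label{eq:ker}
\ker K_\cI(\bar P_i,z',w')=\cL_{i+1}\times W .
\end{equation}
Recall that $D_\cI(z')=\bar D$, and let $(v,\eta)$ lie in the kernel. The first block row gives $v\in\cL_i$. The third gives $\nabla\varphi_j(z')^\top v=0$ for $j\in\cI'$. Since $v^\top\bar Dw'=0$ and $w'>0$, the same holds for $j=0$ if $0\in\cI$. Thus $\bar D^\top v=0$.

Multiplying the second block row by $v^\top$ now gives $\sum_jw'_jv^\top\nabla^2\varphi_j(z')v=0$. By convexity, $\nabla^2\varphi_j(z')v=0$ for each $j\in\cI$. Hence $v\in\ker Z_\cI(\bar P_i,z')=\cL_{i+1}$, and the second block row reduces to $\eta\in W$. Conversely, each $v\in\cL_{i+1}$ is annihilated by $I-\bar P_i$, by $\bar D^\top$ and by these Hessians. This proves \eqref{eq:ker}, so the family has constant rank.

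\paragraph{The Newton update.}
Write $K=K_\cI(P,z,w)$, $\Theta=\Theta_\cI(P,z,w)$ and $u=(\hat x-z,\,w^*-w)$. By \eqref{eq:inv}, \eqref{eq:inv2} and \eqref{eq:w},
\[
u=O(\delta),\qquad K=K_\cI(\bar P_i,\hat x,w^*)+O(\delta).
\]
We check block by block that $Ku+\Theta=O(\delta^2)$. For the first block this is \eqref{eq:inv2}. Taylor's formula for $(z,w)\mapsto D_\cI(z)w$ shows that the second block equals
\[
PD_\cI(\hat x)w^*+O(\delta^2)=(P-\bar P_i)\bar Dw^*+O(\delta^2)=O(\delta^2).
\]
The entries of the third block equal $\varphi_j(\hat x)+O(\delta^2)$, and $\varphi_j(\hat x)=0$ for $j\in\cI'$ by Proposition~\ref{prop:chain}(b).

Apply Lemma~\ref{lem:svd} with $b=-\Theta$. By \eqref{eq:ker}, $\Delta z=(I-\bar P_{i+1})(\hat x-z)+O(\delta^2)$. Since $\hat x\in V_{i+1}\subseteq V_i$,
\[
z+\Delta z=\Pi_{V_{i+1}}(z)+O(\delta^2)=\Pi_{V_{i+1}}(x)+O(\delta^2).
\]

\paragraph{The projector update.}
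The last display and the Lipschitz continuity of the gradients and Hessians give
\[
Z_\cI(P,z+\Delta z)=Z_\cI\big(\bar P_i,\Pi_{V_{i+1}}(x)\big)+O(\delta^2).
\]
By Proposition~\ref{prop:chain}(b), the matrix on the right belongs to a compact family with constant kernel $\cL_{i+1}$. Lemma~\ref{lem:svd} shows that the new projector is $\bar P_{i+1}+O(\delta^2)$. This proves \eqref{eq:inv} for $i+1$.

\paragraph{The last round.}
If $\cJ_r=\varnothing$, the algorithm returns $z$, and \eqref{eq:local} follows from \eqref{eq:inv}, \eqref{eq:inv2} and Proposition~\ref{prop:chain}(c).

Otherwise the algorithm finds $\cI=\varnothing$, and all $\mu_j$ are $O(\tau)$ by \eqref{eq:off}. By Lemma~\ref{lem:balance}, $\|p\|\le\sqrt n$, and each $\nabla\varphi_j(z)^\top p$ with $j\in\cJ_r$ is bounded below by a positive constant. Recall that $0\notin\cJ_r$. For $j\in\cJ_r$ we have $\varphi_j(\hat x)\le0$, so $\varphi_j(z)_+=O(\delta)$. Hence $t=O(\delta)$.

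The output $x^+=z-tp$ therefore satisfies $x^+-x=O(\delta)$. The choice of $t$ and Taylor's formula give $\varphi_j(x^+)_+=O(\delta^2)$ for $j\in\cJ_r$. Since $Pp=p$, \eqref{eq:inv} gives $\dist(x^+,V_r)=O(\delta^2)$. Proposition~\ref{prop:chain}(c) now yields $\dist(x^+,\bar\cS)=O(\delta^2)$.
\end{proof}

\subsection{Global convergence}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The projection $\Pi_\cX$ does not increase the distance to any point of $\bar\cS$. So \eqref{eq:local} also holds for $\Pi_\cX\circ T_\tau$, with $C+2$ in place of $C$. The argument below applies to both maps.

\paragraph{Some run is endless.}
Suppose that every run ends. Then there are infinitely many stages, and their anchors have an accumulation point $\bar x\in\cS$. Take $\kappa$ and $C$ from Theorem~\ref{thm:local}. Decrease $\kappa$ so that the closed ball of radius $\kappa$ about $\bar x$ lies in $\cX_0$, and let $\beta\ge1$ be a Lipschitz constant of all $F_j$ on that ball. Fix an integer $l\ge1$ with
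\[
\tau:=4^{-l}\le\min\{\kappa,\ 1/(4C^2),\ 1/\beta\}.
\]
Choose a stage $\nu\ge l$ whose anchor $\zeta_0$ has distance $\rho$ from $\bar x$, where $(1+2C)\rho\le\kappa\tau$ and $C\rho\le\tau/3$. Consider its run with threshold $\tau$, and put $\delta_i=\dist(\zeta_i,\bar\cS)$.

By induction, \eqref{eq:local} gives
\[
\delta_i\le2^{-i}\rho,\qquad\|\zeta_i-\bar x\|\le\rho+C\sum_{i'<i}\delta_{i'}\le\kappa\tau,\qquad\delta_{i+1}\le C\delta_i^2\le\delta_i/2 .
\]
So all steps are defined and stay in $\cX_0$. Since $\delta_i\le s_i+\delta_{i+1}$, we have $\delta_{i+1}\le\delta_i/2\le s_i$. Therefore $s_0\le C\rho\le\tau/3$ and
\[
s_{i+1}\le C\delta_{i+1}\le C^2\delta_i^2\le4C^2s_i^2\le s_i^2/\tau .
\]
This is \eqref{eq:test1}. The point $\Pi_{\bar\cS}(\zeta_{i+1})$ also lies in the ball. Hence $F(\zeta_{i+1})-F^\star$ and all $F_j(\zeta_{i+1})$ with $j\ge1$ are at most $\beta\delta_{i+1}\le s_i/\tau$. Since $\overline F_k\ge F^\star$, \eqref{eq:test2} holds as well. The run never ends, a contradiction.

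\paragraph{An endless run converges quadratically to a minimizer.}
By \eqref{eq:test1}, $s_i\le\tau3^{-2^i}$ and $s_{i+1}\le s_i/3$. So $\zeta_i$ converges to some $x^\star$. Since $\sum_{i'>i}s_{i'}\le s_i/2$,
\[
\tfrac12s_i\le\|\zeta_i-x^\star\|\le\tfrac32s_i .
\]
Hence $\|\zeta_i-x^\star\|\le3^{-2^i}$ and
\[
\|\zeta_{i+1}-x^\star\|\le\frac{3s_i^2}{2\tau}\le\frac6\tau\|\zeta_i-x^\star\|^2 .
\]
Passing to the limit in \eqref{eq:test2} gives $x^\star\in\cX$ and $F(x^\star)\le F^\star$.
\end{proof}

\subsection{Dual certificates}

\begin{proof}[Proof of Corollary~\ref{cor:cert}]
(a) There are finitely many patterns, so for large $k$ the $\tau$-pattern at $x_k$ is one that occurs infinitely often in the last run. Fix such a pattern, with flat $E$. Whenever it occurs, $x_{k+1}\in E$. In the limit, $x^\star\in E$, and the preactivations and residuals with nonzero labels have the labelled signs and size at least $\tau$ at $x^\star$. By Lemma~\ref{lem:freeze}, $x_{k+1}$ and $x^\star$ have the same $0$-pattern for large $k$.

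Each linear inequality is a ReLU unit. So $x_{k+1}$ is feasible, has the same active constraints as $x^\star$, and has the same normal cone. Let $\chi$ be the sum of $\Phi_0$, the quadratic modules of $f_0$, and its norm modules labelled $+$. The subdifferential formula of \cite{dci} states that $\partial F(x)-\nabla\chi(x)$ is a set determined by the $0$-pattern at $x$. Since $0\in\partial F(x^\star)+N_\cX(x^\star)$,
\[
\nabla\chi(x_{k+1})-\nabla\chi(x^\star)\in\partial F(x_{k+1})+N_\cX(x_{k+1}).
\]
The claim follows because $\nabla\chi$ is Lipschitz near $x^\star$.

(b) Each equation is a pair of affine inequalities. Each cone constraint says that a norm minus a coordinate, or the negative of a coordinate, is nonpositive. All of these are SOC-ICNN inequalities with $\Phi_j=0$, so Assumption~\ref{ass} holds by Proposition~\ref{prop:ruled}.

In finite dimensions, alternating projections between two intersecting closed convex sets converge to a point of the intersection \cite{bb}. Apply this to the affine set and the product cone that define $\Omega$, and take $\overline F_k=0$. This is a base method, and Theorem~\ref{thm:main} applies.
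\end{proof}

\subsection{The lower bound for DCI}

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
Write $x_{k,1}\ge0$ for the first coordinate of the DCI iterate $x_k$, so that $\|\nabla F(x_k)\|=x_{k,1}$. Since $\|g_k\|_{M_k^{-1}}\le\|\nabla F(x_k)\|_{M_k^{-1}}$, a projected step has length at most $x_{k,1}/\underline m$. A proximal step $s$ satisfies
\[
\frac{\underline m}{2\gamma}\|s\|^2\le F(x_k)-F(x_k+s)\le x_{k,1}\|s\| .
\]
In both cases
\begin{equation}\label{eq:slow}
\|x_{k+1}-x_k\|\le\omega\,x_{k,1}.
\end{equation}
As $F(x_k)$ does not increase, $x_{k,1}\le a^{2^{d-1}}$. Since $\|x(a)\|\ge a$, the first claim follows.

Now let $d=2$ and $M_k=I$. We show that the iterates stay on the parabola $x_1=x_2^2$. At a nonzero point of the parabola, $-\nabla F$ lies outside the tangent half-plane. Its projection $-g_k$ onto that half-plane therefore lies along the tangent line. The trial point is not interior to $\cX$, so it projects onto the parabola. For a proximal step, the unconstrained minimizer $(x_{k,1}/(1+\gamma),x_{k,2})$ is infeasible, so the constrained minimizer is on the parabola.

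Thus \eqref{eq:slow} gives $\|x_{k+1}-x_k\|\le\omega\|x_k\|^2$. Since $\omega\|x_k\|\le2a\omega<1$, no iterate is zero. The global theorem of \cite{dci} gives $x_k\to0$, and hence $\|x_{k+1}\|/\|x_k\|\to1$. The last claim is Theorem~\ref{thm:local} with $\bar\cS=\{0\}$.
\end{proof}

\end{document}
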